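# The near-dense threshold for smooth integer programs with independently noisy oracles is tight unless NP ⊆ P/poly

Claude

*Autonomous unpublished manuscript*

Preprint

## Abstract

He and Li showed that an accurate predicted solution makes a smooth degree-$d$ integer program approximable when its optimum is well above $n^{d-1/2}$. We show that, for oracles whose errors are independent, this *near-dense* threshold is a computational barrier. Suppose that every coordinate of a maximum cut is revealed independently with probability $0.99$, or any other constant below one. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no polynomial-time algorithm approximates unweighted MAX-CUT within additive error $n^{3/2-\gamma}$, for any $\gamma>0$. The same holds with $n^{d-1/2-\gamma}$ for smooth programs and for MAX-$d$-SAT.

More generally, let the errors be independent with known rates, expected number $\varepsilon$ and bias $\eta$. We give an algorithm with additive error $\tilde O(n^{d-2}(1+\varepsilon)^{3/2}/\eta)$. Under the same assumption, this is optimal up to a factor $n^{\gamma}$ in the worst case over the rates, whenever $\eta^2\varepsilon\ge n^{\Omega(1)}$ and $\eta$ is bounded away from one.

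## 1 Introduction

A prediction of an optimal solution can make a hard optimization problem easy to approximate. Many algorithms now exploit this, but much less is known about their limits. The obstacle to a lower bound is that a reduction has to supply the prediction itself, without knowing the solution.

We study these limits for *smooth integer programs*:

$$\max\ p(\boldsymbol x)\qquad\text{s.t.}\quad \boldsymbol x\in\{0,1\}^n, \tag{d-IP}$$

where $p$ has degree at most $d$ and its degree-$l$ coefficients are $O(n^{d-l})$. MAX-CUT and MAX-$k$-SAT are the standard examples. The *loss* of a solution is the amount by which its value falls short of the optimum.

**Prior Works** Arora, Karger, and Karpinski [AKK99] achieve loss $\epsilon n^d$ for every fixed $\epsilon>0$. Bampis, Escoffier, and Xefteris [BEX24] accelerate that scheme with a few predicted bits. He and Li [HL] use a prediction of all $n$ bits. If $\varepsilon$ of them are wrong, their loss is $O(n^{d-1/2}\sqrt\varepsilon)+\tilde O(n^{d-1/2})$. This leads them to the *near-dense* regime, in which the optimum is $\Omega(n^{d-1/2+\xi})$ for some $\xi>0$. Their exponent $d-1/2$ comes from the Cauchy–Schwarz inequality and from randomized rounding, so one may suspect that a well-behaved oracle can go far below it.

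A standard model of such an oracle makes each bit correct independently with probability $(1+\eta)/2$ [Coh+24; GMM25]. In this model, Ghoshal, Makarychev, and Makarychev [GMM25] obtain loss $O(n^{3/2}/\eta)$ for MAX-CUT, and ratio $1-O(1/(\eta\sqrt\Delta))$ at average degree $\Delta$. We know of no earlier lower bound that matches either guarantee. The hardness results in [GMM25] concern MAX-$k$-LIN for $k\ge3$ and sufficiently weak advice. They also assume the Exponential Time Hypothesis, which has since been refuted (see [MIT26]).

Without predictions, one amplifies an additive gap by replacing every vertex with many twins. A noisy oracle defeats this, because a vote among the twins recovers the solution. We therefore need to amplify the gap without making the solution redundant. Two ingredients achieve this.

- *Amplification by a short sketch* (see lemma 2.5). We place nearly $n$ small instances on the lines of a finite plane, and subtract a penalty for deviating from a linear sketch of their solutions. All interactions within an instance cancel, and those between instances have constant size. Nevertheless, each unsolved instance costs nearly $\sqrt n$.
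- *Invisibility of one solution* (see lemma 2.8). The sketch has far fewer coordinates than there are instances. After we add free variables, the sketch and the prediction together barely depend on the solution of a typical instance.

### 1.1 Our Contributions

Our main result concerns an oracle that never errs and merely withholds a small random fraction of the solution. It is stronger than any oracle that flips bits at a comparable rate. All lower bounds below assume $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, which holds unless the polynomial hierarchy collapses [KL80]. The constant $\gamma>0$ is arbitrary.

1. We prove that loss $n^{3/2-\gamma}$ is impossible in polynomial time for MAX-CUT on simple unweighted graphs, even if each vertex of an optimal cut is withheld only with probability $n^{-o(1)}$ (see theorem 2.10). Under a stronger circuit assumption, and for a constant withholding probability, the slack $n^\gamma$ becomes polylogarithmic.

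2. We determine the worst-case loss for independent errors with known rates, expected number $\varepsilon$ and bias $\eta$. Up to a factor $n^\gamma$, it is
$$n^{d-2}\,\varepsilon^{3/2}/\eta,$$
provided that $\eta^2\varepsilon\ge n^{\Omega(1)}$ and $\eta$ is bounded away from one (see theorems 2.12 and 3.2). For such oracles with constant bias, the bound $n^{d-1/2}\sqrt\varepsilon$ of [HL] can thus be improved by a factor of about $n^{3/2}/\varepsilon$, and by no larger power of $n$.

3. We show that $n^{d-1/2}$ is a sharp threshold when all bits are flipped at the same constant rate (see corollary 4.1). An optimum of $\Omega(n^{d-1/2+\xi})$ allows ratio $1-o(1)$, while an optimum of $\Theta(n^{d-1/2-\xi})$ allows no positive ratio. We also show that the term $1/(\eta\sqrt\Delta)$ of [GMM25] is optimal up to $n^\gamma$, when $\eta^2\Delta\ge n^{\Omega(1)}$ and $\eta$ is bounded away from one (see corollary 4.2).

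A guarantee for arbitrary predictions is also a guarantee for independent ones, so our lower bounds apply in the model of [HL]. Our algorithm, and hence every claim of tightness, requires independence.

**Organization** Section 2 proves the lower bounds, and section 3 gives the matching algorithm. Section 4 treats the near-dense threshold, MAX-CUT and MAX-$k$-SAT. Section 5 concludes. The appendix discusses related work and contains the deferred proofs.

## 2 Approach

After fixing the model, we construct hard quadratic instances. We then pass to higher degrees and to other noise levels.

### 2.1 Preliminaries

Let $[n]=\{1,\dots,n\}$, and write $\mathrm{TV}$ for total variation distance. The degree $d\ge2$ is a constant. All numerical inputs are rationals of polynomial length.

**Definition 2.1** ($\beta$-smooth, [AKK99]). An $n$-variate polynomial of degree at most $d$ is *$\beta$-smooth* if each of its degree-$l$ coefficients has absolute value at most $\beta n^{d-l}$.

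For example, the cut polynomial $\sum_{uv\in E}(x_u+x_v-2x_ux_v)$ of a simple graph is 2-smooth for $d=2$. Multiplying it by $n^{d-2}$ gives a 2-smooth instance for general $d$.

**Definition 2.2** (Oracles). Fix an instance and an optimal solution $\boldsymbol x^*$.

- The *$\delta$-erasure oracle* withholds each $x_i^*$ independently with probability $\delta$ and reveals the others.
- An *independent oracle* with rates $\delta_1,\dots,\delta_n\in[0,1/2)$ returns $\hat{\boldsymbol x}$, obtained by flipping each $x_i^*$ independently with probability $\delta_i$. The algorithm knows the rates. The *expected error* is $\varepsilon=\sum_i\delta_i$ and the *bias* is $\eta=\min_i(1-2\delta_i)$. The oracle is *uniform* if all rates are equal.

A randomized algorithm *has loss $L$* if, for all large $n$, every instance and every optimal $\boldsymbol x^*$, it returns $\boldsymbol z$ with $p(\boldsymbol z)\ge p(\boldsymbol x^*)-L$ with probability at least $2/3$. Approximation ratios are understood in the same way.

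Filling the gaps of a $2\delta$-erasure with fair coins gives the uniform oracle of rate $\delta$. Lower bounds for erasures therefore carry over to noise.

We use two standard facts.

- *Greedy rounding.* If $p$ is multilinear, a point of the solid cube can be moved to a vertex, one coordinate at a time, without decreasing $p$.
- *Averaging.* Against a fixed input distribution, any randomness that is independent of the input can be hardwired into a circuit without lowering its success probability. This randomness need not be efficiently samplable.

We reduce from 2-coloring a 3-uniform hypergraph $\phi$ on $[s]$, which is NP-complete [Lov73; Sch78]. A coloring $\chi\in\{\pm1\}^s$ is *proper* if no edge is monochromatic. Let $\mathrm{Size}(s)$ be the size of the smallest circuit that properly colors every 2-colorable $\phi$ on $[s]$. If $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, then $\mathrm{Size}(s)$ exceeds each polynomial infinitely often.

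### 2.2 The Quadratic Case

Fix integers $s,n\ge3$ and an erasure rate $\delta\in(0,1]$, and put $\nu=\delta^2$. The construction uses the following parameters.

| Parameter | Value | Role |
|---|---|---|
| $r$ | least odd integer $\ge(384s)^2/\nu$ | spins per hypergraph vertex |
| $w$ | $sr$ | spins per hypergraph |
| $a$ | least power of two $\ge w$ | order of a Hadamard matrix |
| $D$ | $a^5$ | dimension used by one hypergraph |
| $K$ | $\lceil 2^{16}w^2D\ln n/\nu\rceil$ | number of directions |
| $q$ | largest power of two with $6wKq^2/D\le n$ | order of the plane |
| $N$ | $Kq^2/D$ | number of cells |

The first five are at most $(s\ln n/\delta)^{O(1)}$. Put $\Lambda=(s\ln n/\delta)^{C_0}$ for a sufficiently large absolute constant $C_0$, and assume $n\ge\Lambda$. Then $q$ exists, and its maximality gives $n<24wN$. Consequently,

$$N\ge q\ge K\ge D\ge32,\qquad 6wN\le n,\qquad \frac{qN}{2D}\ge\frac{n^{3/2}}{\Lambda}. \tag{1}$$

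#### 2.2.1 Encoding a Coloring

A *spin* is a variable with values $\pm1$. We split $\boldsymbol\sigma\in\{\pm1\}^w$ into $s$ blocks of $r$ spins and let $\zeta_v$ be the sum of block $v$. Define

$$E_\phi(\boldsymbol\sigma)=\sum_{v\in[s]}(\zeta_v^2-1)+\sum_{e\in\phi}\Big(\big(\textstyle\sum_{v\in e}\zeta_v\big)^2-1\Big).$$

Each term is an odd square minus one. Hence $E_\phi=0$ if $(\zeta_v)_{v\in[s]}$ is a proper $\pm1$ coloring, and $E_\phi\ge8$ otherwise. This energy can be expressed through a squared norm.

**Lemma 2.3.** *Given $\phi$, one can compute in time $\mathrm{poly}(D)$ vectors $\boldsymbol c_1(\phi),\dots,\boldsymbol c_w(\phi)\in\{\pm1\}^D$ such that $\|\sum_i\sigma_i\boldsymbol c_i(\phi)\|^2+aE_\phi(\boldsymbol\sigma)$ is constant on $\{\pm1\}^w$.*

A *random encoding* of $\chi\in\{\pm1\}^s$ chooses each block $v$ independently and uniformly among the strings with sum $\chi_v$. A few missing spins suffice to conceal $\chi$.

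**Lemma 2.4.** *Hide each of the $w$ positions independently with probability $\nu$. For any $\chi,\chi'\in\{\pm1\}^s$, the visible parts of their random encodings have total variation distance at most $3s/\sqrt{\nu r}\le1/128$, in expectation over the hidden set.*

Both lemmas are proved in section B.1.

#### 2.2.2 Packing Many Instances

Choose $K$ directions in the affine plane $\mathbb F_q^2$. Identify each of the $Kq$ lines in these directions with $[D]\times[q/D]$. A *cell* is a pair $\kappa=(\Gamma,\boldsymbol h)$, where $\Gamma$ is one of these lines and $\boldsymbol h$ is a row of a fixed Hadamard matrix of order $q/D$. There are $N$ cells.

For $\boldsymbol c\in\{\pm1\}^D$, let $\iota_\kappa(\boldsymbol c)\in\{0,\pm1\}^{q^2}$ equal $\boldsymbol c\otimes\boldsymbol h$ on $\Gamma$ and zero elsewhere. Distinct Hadamard rows are orthogonal, distinct parallel lines are disjoint, and nonparallel lines share exactly one point. Therefore

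$$\langle\iota_\kappa(\boldsymbol c),\iota_{\kappa'}(\boldsymbol c')\rangle=\begin{cases}(q/D)\langle\boldsymbol c,\boldsymbol c'\rangle&\text{if }\kappa=\kappa',\\ 0&\text{if }\kappa\ne\kappa'\text{ have the same direction},\\ \pm1&\text{if their directions differ.}\end{cases} \tag{2}$$

Let $\Phi$ be a nonempty set of 2-colorable hypergraphs on $[s]$, and fix a proper coloring of each. Independently for every cell $\kappa$, draw a uniform $\phi_\kappa\in\Phi$ and a uniform index $i_\kappa\in[w]$. Put $\boldsymbol u_\kappa=\iota_\kappa(\boldsymbol c_{i_\kappa}(\phi_\kappa))$. A fair coin then selects the type of the cell.

- A *data cell* has $w$ spins, with vectors $\iota_\kappa(\boldsymbol c_i(\phi_\kappa))$ for $i\in[w]$. Their planted values are a random encoding of the fixed coloring of $\phi_\kappa$.
- A *mask cell* has one spin, with vector $\boldsymbol u_\kappa$. Its planted value is uniform.

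We call the hypergraphs, indices and types the *layout*. Let $V$ be the set of all spins, $\boldsymbol v_i$ the vector of spin $i$, and $\boldsymbol\sigma^*$ the planted assignment. The *sketch* is $\boldsymbol b=\sum_{i\in V}\sigma_i^*\boldsymbol v_i$, and the objective is

$$P(\boldsymbol\sigma)=\sum_\kappa\Big\|\sum_{i\in\kappa}\sigma_i\boldsymbol v_i\Big\|^2-\Big\|\sum_{i\in V}\sigma_i\boldsymbol v_i-\boldsymbol b\Big\|^2. \tag{3}$$

An assignment $\boldsymbol\sigma$ *solves* a data cell $\kappa$ if $E_{\phi_\kappa}$ vanishes on the spins of that cell.

**Lemma 2.5.** *Let $f_i=\langle\boldsymbol v_i,\boldsymbol b\rangle$. Then $|f_i|\le2wN$, and for all real $\boldsymbol\sigma$,*

$$P(\boldsymbol\sigma)=-2\sum_{\{i,j\}}\langle\boldsymbol v_i,\boldsymbol v_j\rangle\sigma_i\sigma_j+2\sum_if_i\sigma_i-\|\boldsymbol b\|^2, \tag{4}$$

*where the first sum is over pairs of spins with different directions. Moreover, if $\boldsymbol\sigma\in\{\pm1\}^V$ leaves $F$ data cells unsolved, then $P(\boldsymbol\sigma^*)-P(\boldsymbol\sigma)\ge8qF/D$.*

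*Proof.* Expand (3). The terms within a cell cancel, including the squares. By (2), terms between different cells of one direction vanish. This gives (4). Also by (2), $|f_i|\le wq+|V|\le2wN$.

The last term of (3) is zero at $\boldsymbol\sigma^*$ and never contributes positively. In the first sum, a mask cell contributes a constant. By lemma 2.3, a data cell contributes a constant minus $(qa/D)E_{\phi_\kappa}$. This energy is zero at $\boldsymbol\sigma^*$ and at least 8 on an unsolved cell. □

#### 2.2.3 From Spins to a Simple Graph

We realize (4) with only two vertices per spin, so that a spin can still escape the oracle. The graph $G$ has vertices $(i,\tau)$ for $i\in V$ and $\tau\in\{\pm1\}$. It also has two sets of *anchors* $A^+$ and $A^-$, each of size $M=\lfloor n/2\rfloor-|V|$, and one isolated vertex if $n$ is odd. By (1), $M\ge2wN$ and $M\ge n/4$. The edges are as follows.

1. For each direction, the vertices of all spins in that direction form a clique.
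2. If $i$ and $j$ have different directions, then $(i,\tau)$ is adjacent to $(j,\tau')$ exactly when $\tau\tau'=\langle\boldsymbol v_i,\boldsymbol v_j\rangle$.
3. The vertex $(i,\tau)$ is adjacent to the first $|f_i|$ vertices of $A^-$ if $\tau f_i>0$, and of $A^+$ if $\tau f_i<0$.
4. The sets $A^+$ and $A^-$ are completely joined.

Thus $G$ is simple, with $n$ vertices and at least $n^2/16$ edges. The *planted cut* gives sign $\tau\sigma_i^*$ to $(i,\tau)$, sign $-1$ to $A^-$, and sign $+1$ to the remaining vertices.

**Lemma 2.6.** *The planted cut is a maximum cut of $G$. Given the layout, the sketch and a cut of loss at most $L$, a polynomial-time decoder finds $\boldsymbol\sigma\in\{\pm1\}^V$ that leaves at most $LD/(4q)$ data cells unsolved.*

The proof is a direct calculation, given in section B.2.

#### 2.2.4 Analysis of the Oracle's Answer

We next show that the masks make the sketch insensitive to a typical cell. The reason is that a low-dimensional sum cannot retain much information about each of its many summands.

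**Lemma 2.7.** *Let $\boldsymbol u_1,\dots,\boldsymbol u_N\in\{0,\pm1\}^m$. For a fixed $S\subseteq[N]$, let $X_S=\sum_{\kappa\in S}\omega_\kappa\boldsymbol u_\kappa$ with independent uniform signs $\omega_\kappa$, and put*

$$\psi_\kappa(S)=\mathrm{TV}\big(X_{S\setminus\{\kappa\}},\,X_{S\setminus\{\kappa\}}+2\boldsymbol u_\kappa\big).$$

*If $S$ contains each index independently with probability $\pi>0$, then*

$$\frac1N\sum_\kappa\mathbb E_S\,\psi_\kappa(S)\le\sqrt{\frac{2m\ln(2N+1)}{\pi N}}.$$

*Proof.* Fix $S$. Since the signs are independent, their mutual informations with $X_S$ satisfy

$$\sum_{\kappa\in S}I(\omega_\kappa;X_S)\le H(X_S)\le m\ln(2N+1).$$

For $\kappa\in S$, the two laws of $X_S$ given $\omega_\kappa$ are each at distance $\psi_\kappa(S)/2$ from their average. Pinsker's inequality gives $I(\omega_\kappa;X_S)\ge\psi_\kappa(S)^2/2$.

Now average over $S$. The quantity $\psi_\kappa(S)$ is independent of the event $\kappa\in S$, so $\pi\sum_\kappa\mathbb E\,\psi_\kappa(S)^2\le2m\ln(2N+1)$. The Cauchy–Schwarz inequality finishes the proof. □

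Consider two experiments. Both choose a uniform cell $\kappa$, force it to be a data cell, build $G$, and apply the $\delta$-erasure oracle to the planted cut.

- The *real* experiment otherwise follows the construction above.
- The *simulated* experiment plants in $\kappa$ a random encoding of the all-ones vector. It computes the sketch, the graph and the planted cut from this modified assignment.

The simulated cut need not be optimal, but it is produced without a coloring of $\phi_\kappa$. The *transcript* of an experiment consists of $\kappa$, the layout, the sketch and the oracle's answer. It determines $G$.

**Lemma 2.8.** *The real and simulated transcripts have total variation distance at most $1/64$.*

*Proof.* Call a spin *hidden* if both of its vertices are erased. Spins are hidden independently with probability $\nu$. Let $S$ be the set of mask cells whose spin is hidden.

Condition on $\kappa$, the layout, the erased positions, and all planted values outside $S\cup\{\kappa\}$. These have the same law in both experiments. The transcript is now determined by the visible spins of $\kappa$ and by

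$$\boldsymbol b=\boldsymbol b_0+X_S+\sum_{i\in\kappa}\sigma_i^*\boldsymbol v_i,$$

where $\boldsymbol b_0$ is fixed.

Couple the two encodings in $\kappa$, independently of $X_S$, so that their visible parts agree as often as possible. By lemma 2.4, they disagree with probability at most $1/128$ on average.

Given both encodings, the two laws of $\boldsymbol b$ are translates of each other. The shift is a sum of vectors $\pm2\boldsymbol v_i$ over a subset of the spins of $\kappa$. By the triangle inequality and translation invariance, the distance between these laws is at most

$$\sum_{i\in\kappa}\mathrm{TV}(X_S,X_S+2\boldsymbol v_i).$$

The index $i_\kappa$ is uniform and plays no role in a data cell. Hence this sum has expectation $w\,\mathbb E\,\psi_\kappa(S)$. Every cell other than $\kappa$ belongs to $S$ independently with probability $\nu/2$, and independently of all hypergraphs and indices. We may therefore fix the vectors $\boldsymbol u_1,\dots,\boldsymbol u_N$ and apply lemma 2.7 with $m=q^2$. Since $2N+1\le n$,

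$$w\,\mathbb E\,\psi_\kappa(S)\le w\sqrt{\frac{4D\ln n}{\nu K}}\le\frac1{128}.$$

The two errors add up to $1/64$. □

#### 2.2.5 Comprehensive Lower Bound

We now combine decoding with simulation.

**Theorem 2.9.** *There is an absolute constant $C_0$ with the following property. Let $s,n\ge3$, $T\ge1$ and $\delta\in(0,1]$ satisfy*

$$n\ge\Lambda:=(s\ln n/\delta)^{C_0}\qquad\text{and}\qquad\mathrm{Size}(s)>(T+n)^{C_0}.$$

*Then there is a distribution over pairs $(G,\boldsymbol x^*)$, where $G$ is a simple $n$-vertex graph with at least $n^2/16$ edges and $\boldsymbol x^*$ is a maximum cut, that is hard in the following sense. Every circuit of size at most $T$, given $G$ and a $\delta$-erasure of $\boldsymbol x^*$, finds a cut of loss at most $n^{3/2}/\Lambda$ with probability less than $1/4$.*

*Proof.* Suppose that no such distribution exists. Then, for every nonempty $\Phi$, some circuit of size at most $T$ succeeds with probability at least $1/4$ on the distribution built from $\Phi$. Apply the decoder of lemma 2.6 to its output.

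*Step 1: The real experiment.* When the circuit succeeds, (1) shows that at most $N/8$ data cells are unsolved. By Chebyshev's inequality, there are fewer than $N/4$ data cells with probability at most $4/N\le1/8$. So with probability at least $1/8$, at least $N/8$ data cells are solved. The expected number of solved data cells is thus at least $N/64$. Each cell is a data cell with probability $1/2$, so the real experiment solves $\kappa$ with probability at least $1/32$.

*Step 2: The simulated experiment.* Whether $\kappa$ is solved depends only on the transcript. By lemma 2.8, the simulated experiment solves it with probability at least $1/64$.

In that experiment, $\phi_\kappa$ is uniform in $\Phi$ and independent of all other random choices. Fix those choices by averaging, including the hypergraphs and planted spins of the other cells. What remains is a circuit of size $T+n^{O(1)}$ with input $\phi_\kappa$. It builds the graph and the oracle's answer, runs the given circuit, decodes, and outputs the block sums in $\kappa$. It properly colors at least a $1/64$ fraction of $\Phi$.

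*Step 3: Covering all hypergraphs.* Start with $\Phi$ equal to the set of all 2-colorable hypergraphs on $[s]$, which has at most $2^{s^3}$ members. Repeatedly apply step 2 and remove the hypergraphs that it colors. After $64s^3$ rounds none remain. Run all the resulting circuits and select an output that is a proper coloring. This gives

$$\mathrm{Size}(s)\le O(s^3)\big(T+n^{O(1)}\big)\le(T+n)^{C_0}$$

for large enough $C_0$, a contradiction. □

**Theorem 2.10.** *Consider MAX-CUT on simple $n$-vertex graphs with at least $n^2/16$ edges, with a $\delta$-erasure oracle.*

1. *Assume $\mathrm{NP}\not\subseteq\mathrm{P/poly}$ and $\delta\ge n^{-o(1)}$. For every $\gamma>0$, no polynomial-time algorithm has loss $n^{3/2-\gamma}$.*
2. *Assume that $\delta>0$ is constant and that $\mathrm{Size}(s)\ge2^{s^\alpha}$ for some $\alpha>0$ and infinitely many $s$. Then no polynomial-time algorithm has loss $n^{3/2}/(\log n)^{C_1}$, where $C_1$ depends only on $\alpha$.*

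*Proof.* By averaging, such an algorithm yields a successful circuit of size $T=\mathrm{poly}(n)$ for every input distribution.

For the first part, we may assume $\gamma\le1$. Take $n=s^J$ for an integer $J>2C_0/\gamma$. Then $\Lambda\le n^\gamma$ for large $s$, while $(T+n)^{C_0}$ is polynomial in $s$.

For the second part, take $n=\lceil2^{s^{\alpha/2}}\rceil$. Then $\Lambda\le(\log n)^{C_1}$ for large $s$, while $(T+n)^{C_0}=2^{O(s^{\alpha/2})}$.

In each case theorem 2.9 applies for infinitely many $s$ and contradicts the assumed loss. □

### 2.3 Generalization to Higher Orders and Other Noise Levels

Twins are harmless as long as there are too few of them for a reliable vote. At bias $\eta$ this allows about $\eta^{-2}$ twins per vertex, which gains a factor $1/\eta$.

**Lemma 2.11.** *Assume $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. Fix $\gamma>0$ and a polynomial $T$. Let $m=m(n)\le n$ be an integer, and let $\eta=\eta(n)$ be bounded away from one with $\eta^2m\ge n^{\Omega(1)}$. For infinitely many $n$, there is a distribution over simple graphs with $m$ vertices and $\Omega(m^2)$ edges, each with a maximum cut, such that the following holds. Every circuit of size at most $T(n)$ with the uniform oracle of bias $\eta$ achieves loss at most $n^{-\gamma}m^{3/2}/\eta$ with probability less than $1/4$.*

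The proof is in section B.3. Padding and scaling now give the general bound.

**Theorem 2.12.** *Assume $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, and fix $d\ge2$ and $\gamma>0$. Let $\varepsilon=\varepsilon(n)\le n$, and let $\eta=\eta(n)$ be bounded away from one with $\eta^2\varepsilon\ge n^{\Omega(1)}$. For 2-smooth instances of (d-IP), no polynomial-time algorithm has*

1. *loss $n^{d-2-\gamma}\varepsilon^{3/2}/\eta$ for all independent oracles with expected error at most $\varepsilon$ and bias at least $\eta$; or*
2. *loss $n^{d-1/2-\gamma}/\eta$ for the uniform oracle of bias $\eta$.*

*Proof.* For the first part, apply lemma 2.11 with $m=\lfloor\varepsilon\rfloor$ and with $\gamma/2$ in place of $\gamma$. Give the $m$ vertices rate $(1-\eta)/2$. Add $n-m$ unused variables with value zero and rate zero, and multiply the cut polynomial by $n^{d-2}$. The result is 2-smooth, and the oracle has the required error and bias. The assumed algorithm would find a cut of loss $O(n^{-\gamma}m^{3/2}/\eta)$, contradicting the lemma. For the second part, take $m=n$. □

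## 3 A Matching Algorithm

We now show that the bound of theorem 2.12 is attained. We start from the hierarchical linear program of [AKK99; HL] and change it in three ways. We center it at an unbiased estimate of $\boldsymbol x^*$, use the gradient as its objective, and confine it to a ball around the prediction.

### 3.1 Setup

We may assume that $p$ is multilinear, since replacing powers of $x_i$ by $x_i$ multiplies $\beta$ by at most $2^d$. Define

$$\tilde x_i=\frac{\hat x_i-\delta_i}{1-2\delta_i},\quad B=d\beta,\quad\lambda=d\lceil\log_2n\rceil,\quad R=\lceil2(\varepsilon+\lambda)\rceil,\quad\theta=\Big\lceil\frac{2\sqrt{R\lambda}}{\eta}\Big\rceil.$$

The partial derivatives $\partial_ip$ are the *components of level $d-1$*. We write each component $g$ of level $l\ge1$ as $g=c+\sum_jx_jg_j$, where $x_jg_j$ collects the monomials whose smallest index is $j$. The $g_j$ are components of level $l-1$, and $g_j$ depends only on $x_{j+1},\dots,x_n$.

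A level-$l$ component has degree at most $l$, and its degree-$j$ coefficients are at most $\beta n^{l-j}$ in absolute value. Hence $|g|\le Bn^l$ on $[0,1]^n$. The relaxation is

$$\begin{aligned}\max_{\boldsymbol x}\quad&\langle\nabla p(\tilde{\boldsymbol x}),\boldsymbol x\rangle\\ \text{s.t.}\quad&\Big|\sum_j(x_j-\tilde x_j)\,g_j(\tilde{\boldsymbol x})\Big|\le2Bn^{l-1}\theta\quad\text{for each component }g\text{ of level }l\ge1,\\ &\|\boldsymbol x-\hat{\boldsymbol x}\|_1\le R,\qquad\boldsymbol x\in[0,1]^n.\end{aligned} \tag{LP}$$

> **Algorithm 1.** If $\theta>n/(2d)$ or (LP) is infeasible, return $\hat{\boldsymbol x}$. Otherwise solve (LP) and return the greedy rounding of its optimal solution $\boldsymbol y$.

### 3.2 Guarantees

**Lemma 3.1.** *Every feasible point $\boldsymbol x$ of (LP) satisfies $\|\nabla p(\boldsymbol x)-\nabla p(\tilde{\boldsymbol x})\|_\infty\le2dBn^{d-2}\theta$. With probability $1-O(1/n)$, we have $\|\boldsymbol x^*-\hat{\boldsymbol x}\|_1\le R$ and, if $\theta\le n/(2d)$, the point $\boldsymbol x^*$ is feasible.*

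The proof is in section C.

**Theorem 3.2.** *For every $\beta$-smooth instance of (d-IP) and every independent oracle with known rates, expected error $\varepsilon$ and bias $\eta$, algorithm 1 runs in polynomial time. With probability $1-O(1/n)$, its output $\boldsymbol z$ satisfies*

$$p(\boldsymbol z)\ge p(\boldsymbol x^*)-O\!\left(\frac{\beta\,n^{d-2}(\varepsilon+\log n)^{3/2}\sqrt{\log n}}{\eta}\right).$$

*Proof.* Assume the event of lemma 3.1. If $\theta>n/(2d)$, then the bound $|\partial_ip|\le Bn^{d-1}$ shows that $\hat{\boldsymbol x}$ has loss at most $RBn^{d-1}\le2dBn^{d-2}R\theta$.

Otherwise the whole segment from $\boldsymbol x^*$ to $\boldsymbol y$ is feasible, and $\|\boldsymbol y-\boldsymbol x^*\|_1\le2R$. Integrating the gradient along this segment gives

$$p(\boldsymbol y)-p(\boldsymbol x^*)\ge\langle\nabla p(\tilde{\boldsymbol x}),\boldsymbol y-\boldsymbol x^*\rangle-4dBn^{d-2}R\theta\ge-4dBn^{d-2}R\theta,$$

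where the last step uses the optimality of $\boldsymbol y$. Greedy rounding loses nothing. Substituting $B$, $R$ and $\theta$ proves the claim. □

## 4 Applications

**The Near-dense Threshold** At a constant noise rate we have $\varepsilon=\Theta(n)$, and the ratio $1-\tilde O(\sqrt\varepsilon/n^\xi)$ of [HL] gives no guarantee for $\xi<1/2$. Independence restores the whole near-dense regime, but it does not allow a smaller exponent.

**Corollary 4.1.** *Fix $\xi\in(0,1/2]$ and a uniform oracle of constant rate in $(0,1/2)$, and consider 2-smooth instances of (d-IP). If the optimum is $\Omega(n^{d-1/2+\xi})$, then algorithm 1 has ratio $1-\tilde O(n^{-\xi})$. If the optimum is promised to be $\Theta(n^{d-1/2-\xi})$, then no polynomial-time algorithm finds even a solution of nonnegative value with probability $2/3$, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.*

*Proof.* The first claim is theorem 3.2. For the second, take a graph and a noisy maximum cut. For every integer $0\le j\le\binom n2$, run the assumed algorithm, within its time bound, on

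$$n^{d-2}\big(\mathrm{cut}(\boldsymbol x)-j+\lfloor n^{3/2-\xi}\rfloor\big),$$

and keep the best cut. These polynomials are 2-smooth and have the same maximizers. When $j$ is the maximum cut size, the promise holds, and a point of nonnegative value is a cut of loss at most $n^{3/2-\xi}$. This contradicts theorem 2.10. □

**MAX-CUT** Theorem 1.4 of [GMM25] gives expected ratio $1-O(1/(\eta\sqrt\Delta))$ on unweighted graphs of average degree $\Delta$, using the uniform oracle of bias $\eta$. Both exponents are optimal.

**Corollary 4.2.** *Assume $\mathrm{NP}\not\subseteq\mathrm{P/poly}$ and fix $\gamma>0$. Let $\Delta=\Delta(n)\le n$ be an integer, and let $\eta=\eta(n)$ be bounded away from one with $\eta^2\Delta\ge n^{\Omega(1)}$. With the uniform oracle of bias $\eta$, no polynomial-time algorithm has ratio $1-n^{-\gamma}/(\eta\sqrt\Delta)$ on simple graphs of maximum degree at most $\Delta$ and average degree $\Omega(\Delta)$.*

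*Proof.* Take the distribution of lemma 2.11 with $m=\Delta$ and with $\gamma/2$ in place of $\gamma$. Given one sample and its prediction, insert it at a uniform position among independent samples, to obtain $\lfloor n/\Delta\rfloor$ in total. Form their disjoint union and pad it with isolated vertices.

With probability at least $2/3$, the assumed algorithm has total loss at most $n^{1-\gamma}\sqrt\Delta/\eta$. In that case at least half of the samples have loss at most $4n^{-\gamma}\Delta^{3/2}/\eta$. The chosen position is independent of the algorithm's input, so the given sample is among them with probability at least $1/3$. Hardwiring the added randomness contradicts the lemma. □

**MAX-$k$-SAT** The factor $n^{d-2}$ in our lower bound can also be realized without weights.

**Corollary 4.3.** *Fix $k\ge2$, and consider formulas with distinct clauses of exactly $k$ literals. With an erasure oracle of constant rate in $(0,1)$, or a uniform oracle of constant rate in $(0,1/2)$, loss $\tilde O(n^{k-1/2})$ is achievable in polynomial time. Loss $n^{k-1/2-\gamma}$ is not achievable for any $\gamma>0$, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.*

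*Proof.* Any $l$ variables occur together in at most $2^kn^{k-l}$ clauses. The objective is therefore $O(1)$-smooth, and theorem 3.2 applies.

For the lower bound, take a graph on $m$ vertices and add $m$ dummy variables, planted at zero. For every edge $uv$ and every disjunction $C$ of $k-2$ literals on distinct dummies, include the clauses $x_u\vee x_v\vee C$ and $\bar x_u\vee\bar x_v\vee C$. An assignment falsifies exactly $\binom m{k-2}$ clauses for each uncut edge, and no others. Losses are thus multiplied by $\Theta(n^{k-2})$, and theorem 2.10 applies. □

## 5 Concluding Remarks

Assuming $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, the exponent $d-1/2$ marks the limit of what an oracle with a constant rate of independent errors can achieve on smooth integer programs. Revealing 99% of a solution at random gives the same exponent as predicting each bit with accuracy 51%.

Three questions remain open.

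- When $\varepsilon$ is polynomially smaller than $n$, our hard oracle concentrates its errors on about $\varepsilon$ coordinates. We do not show that theorem 3.2 is tight for a *uniform* rate $n^{-\Omega(1)}$.
- Our hard instances have many optimal solutions, and the oracle refers to one fixed in advance, as in [GMM25; HL]. The proof does not cover a promise that the optimum is unique.
- The reduction hardwires solved instances. We do not know whether $\mathrm{NP}\not\subseteq\mathrm{BPP}$ suffices for the same exponent.

## Appendix

Section A discusses related work and the origins of our tools. Sections B and C contain the proofs deferred from sections 2 and 3.

## A Related Work

**Independent predictions.** The uniform and erasure oracles were introduced in [Coh+24; GMM25]. For quadratic objectives, both papers estimate each vertex's neighborhood from the noisy labels and then solve a convex program. Theorem 1.5 of [GMM25] gives expected loss $\eta^{-1}(n\sum_{ij}w_{ij}^2)^{1/2}$ for edge weights $w_{ij}$. For MAX-CUT with a uniform rate bounded away from zero, this already gives the bound of theorem 3.2 without the logarithm. Our algorithm adds general degree, unequal rates and the dependence on $\varepsilon$. Its hierarchy of constraints is due to [AKK99], and its form around a full prediction follows [HL].

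**Tools used in the lower bound.** Hadamard rows supported on the lines of a plane are the mutually unbiased bases of Wocjan and Beth [WB05]. Our cells modify these bases to carry a prescribed Gram matrix. Splitting a value into random shares to survive probing is a basic idea of leakage-resilient computation [ISW03; Ajt11]. We use integer sums so that the shares can be checked by a quadratic.

Lemma 2.7 applies the principle that a short message is insensitive to most of its independent inputs, which Drucker [Dru15] uses for instance compression. The covering step in theorem 2.9 is the usual way to construct nonuniform advice [Adl78; FS11]. What we add is the objective (3), together with the masks that let a reduction simulate a prediction of every variable.

## B Omitted Material for the Lower Bound

### B.1 Proofs of lemmas 2.3 and 2.4

*Proof of lemma 2.3.* On sign vectors,

$$E_\phi(\boldsymbol\sigma)=\text{const}+\sum_{i\ne j}W_{ij}\sigma_i\sigma_j,$$

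where $W_{ij}$ counts the terms of $E_\phi$ that involve both $i$ and $j$. We have $0\le W_{ij}\le s^2$, so $\sum_{i<j}W_{ij}\le w^2s^2\le a^4$.

Divide the $D$ coordinates into $a^4$ segments of length $a$. For each pair $i<j$, reserve $W_{ij}$ segments, with no segment reserved twice. Let $\boldsymbol h_1,\dots,\boldsymbol h_a$ be the rows of a Hadamard matrix of order $a$. On every segment set $\boldsymbol c_j=\boldsymbol h_j$, except that $\boldsymbol c_j=-\boldsymbol h_i$ on the segments reserved for a pair $i<j$.

On a reserved segment, its own pair has inner product $-a$ and all other pairs are orthogonal. On an unreserved segment, all pairs are orthogonal. Hence $\langle\boldsymbol c_i,\boldsymbol c_j\rangle=-aW_{ij}$ for $i\ne j$, and

$$\Big\|\sum_i\sigma_i\boldsymbol c_i\Big\|^2=wD-a\sum_{i\ne j}W_{ij}\sigma_i\sigma_j.\qquad\square$$

*Proof of lemma 2.4.* Write $r=2h+1$ and $M_k=\binom k{\lfloor k/2\rfloor}$. We use the standard estimates

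$$\frac{2^k}{\sqrt{2(k+1)}}\le M_k\le\frac{2^k}{\sqrt{k+1}}.$$

Consider one block with $k$ hidden positions. A visible string with $j$ plus signs has probability $\binom k{h+1-j}/M_r$ if the block sum is $+1$, and $\binom k{h-j}/M_r$ if it is $-1$. By unimodality, the absolute differences of consecutive binomial coefficients sum to $2M_k$. The distance between the two laws is therefore

$$\frac1{2M_r}\sum_j\binom{r-k}j\left|\binom k{h+1-j}-\binom k{h-j}\right|\le\frac{M_{r-k}M_k}{M_r}\le\sqrt{\frac{2(r+1)}{(k+1)(r-k+1)}}.$$

For $k\le h$ this is at most $2/\sqrt{k+1}$. Hiding more positions cannot increase the distance, so for $k>h$ the distance is at most $2/\sqrt{h+1}\le3/\sqrt{k+1}$.

Since $k$ is binomial with parameters $r$ and $\nu$, we have $\mathbb E[1/(k+1)]\le1/(\nu(r+1))$. By Jensen's inequality, the expected distance for one block is at most $3/\sqrt{\nu r}$. Summing over the $s$ independent blocks proves the lemma. □

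### B.2 Proof of lemma 2.6

Describe a cut by a sign vector $\boldsymbol t$. Its size is $|E|/2-\frac12\sum_{uv\in E}t_ut_v$.

*Step 1: Resetting the anchors.* Let $j^\pm$ count the vertices of $A^\pm$ whose sign differs from the planted one. After negating $\boldsymbol t$ if necessary, $j:=j^++j^-\le M$. The number of uncut edges between $A^+$ and $A^-$ is

$$Mj-2j^+j^-\ge Mj-j^2/2\ge Mj/2.$$

An anchor is adjacent to at most one vertex of each spin, so it has at most $|V|\le M/2$ neighbors outside the anchors. Resetting all anchors to their planted signs therefore does not decrease the cut.

*Step 2: Evaluating the cut.* Write $t_{(i,\tau)}=\mu_i+\tau\alpha_i$ with $\mu_i,\alpha_i\in\{0,\pm1\}$. For a direction $\rho$, let $m_\rho$ be the sum of $\mu_i$ over its spins. The contributions to $\sum_{uv\in E}t_ut_v$ are as follows.

- The clique of direction $\rho$ contributes $2m_\rho^2$ plus a constant.
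- Two spins with different directions contribute $2\mu_i\mu_j+2\langle\boldsymbol v_i,\boldsymbol v_j\rangle\alpha_i\alpha_j$.
- The edges from spin $i$ to the anchors contribute $\sum_\tau(-\tau f_i)(\mu_i+\tau\alpha_i)=-2f_i\alpha_i$.
- The edges between anchors contribute a constant.

By (4), the size of the cut is

$$C_G+\frac12P(\boldsymbol\alpha)-\frac12\Big(\sum_\rho m_\rho\Big)^2-\frac12\sum_\rho m_\rho^2,$$

where $C_G$ does not depend on the cut.

*Step 3: Decoding.* Since $P$ is multilinear, greedy rounding turns $\boldsymbol\alpha$ into $\boldsymbol\sigma\in\{\pm1\}^V$ with $P(\boldsymbol\sigma)\ge P(\boldsymbol\alpha)$. The original cut thus has size at most $C_G+P(\boldsymbol\sigma)/2$.

The planted cut has $\boldsymbol\mu=\boldsymbol0$ and $\boldsymbol\alpha=\boldsymbol\sigma^*$, so its size is exactly $C_G+P(\boldsymbol\sigma^*)/2$. By lemma 2.5 it is maximum. If the original cut has loss at most $L$, then $P(\boldsymbol\sigma^*)-P(\boldsymbol\sigma)\le2L$. The same lemma bounds the number of unsolved data cells by $LD/(4q)$. □

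### B.3 Proof of lemma 2.11

If $\eta>1/2$, set $\ell=1$ and $\delta=1-\eta$. Otherwise set $\ell=\lfloor1/(4\eta^2)\rfloor$ and $\delta=1/2$. In both cases,

$$\ell=\Theta(\eta^{-2}),\qquad\delta=\Omega(1),\qquad\eta\sqrt\ell\le1-\delta.$$

Let $n_1=\lfloor m/\ell\rfloor$. Then $n_1\ge n^\alpha$ for some constant $\alpha>0$ and all large $n$.

*Step 1: The instances.* Take $n=s^J$, with the constant $J$ so large that $(s\ln n/\delta)^{C_0}\le n^{\min\{\alpha,\gamma/2\}}$ for large $s$. For infinitely many $s$, theorem 2.9 gives a distribution on $n_1$ vertices on which circuits of size $T(n)+n^{O(1)}$ achieve loss $n_1^{3/2}n^{-\gamma/2}$ with probability less than $1/4$.

Replace each vertex by $\ell$ nonadjacent twins and each edge by a complete bipartite graph. Pad with isolated vertices, planted at zero, to reach $m$ vertices. The new graph has at least $\ell^2n_1^2/16=\Omega(m^2)$ edges.

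The size of a cut in the new graph is $\ell^2$ times the old cut polynomial, evaluated at the fractions of twins on side 1. By greedy rounding, the lifted maximum cut is still maximum, and a cut of loss $L$ yields a cut of loss at most $L/\ell^2$ in the old graph.

*Step 2: The oracle.* Let $Q_x$ be the law of $\ell$ independent predictions of a bit $x$ at bias $\eta$. The Bhattacharyya coefficient of $Q_0$ and $Q_1$ is $(1-\eta^2)^{\ell/2}$. Hence

$$\mathrm{TV}(Q_0,Q_1)\le\sqrt{1-(1-\eta^2)^\ell}\le\eta\sqrt\ell\le1-\delta.$$

We can therefore write $Q_x=\delta Q+(1-\delta)Q'_x$, for distributions $Q'_0,Q'_1$ and a common distribution $Q$. For each old vertex, draw one string from each of these three distributions in advance. Use the string from $Q$ if the vertex is erased, and the string from $Q'_x$ if it is revealed to be $x$. Draw the predictions for the isolated vertices directly. This reproduces the uniform oracle exactly, and all the strings can be hardwired.

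*Step 3: Conclusion.* A circuit that violates the lemma would achieve on the old distribution, with probability at least $1/4$, loss

$$\frac{n^{-\gamma}m^{3/2}}{\eta\,\ell^2}=O\big(n^{-\gamma}n_1^{3/2}\big).$$

For large $n$ this contradicts step 1. □

## C Omitted Material for the Algorithm

*Proof of lemma 3.1.* *Step 1: The gradient bound.* Suppose that $\boldsymbol x\in[0,1]^n$ satisfies the component constraints of all levels up to $l$. We claim that every level-$l$ component $g$ satisfies

$$|g(\boldsymbol x)-g(\tilde{\boldsymbol x})|\le2lBn^{l-1}\theta. \tag{5}$$

Components of level zero are constants. For $l\ge1$, write

$$g(\boldsymbol x)-g(\tilde{\boldsymbol x})=\sum_jx_j\big(g_j(\boldsymbol x)-g_j(\tilde{\boldsymbol x})\big)+\sum_j(x_j-\tilde x_j)g_j(\tilde{\boldsymbol x}).$$

By induction, the first sum is at most $2(l-1)Bn^{l-1}\theta$ in absolute value. The constraint bounds the second by $2Bn^{l-1}\theta$. This proves (5), and the case $l=d-1$ is the gradient bound.

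*Step 2: Concentration.* We use Freedman's inequality [Fre75] in the following form. Suppose that martingale differences are bounded by $U$ in absolute value and that their conditional variances sum to at most $\Sigma$. Then their sum exceeds $\sqrt{2\Sigma\lambda}+2U\lambda/3$ in absolute value with probability at most $2e^{-\lambda}$.

Applied to the centered flip indicators, it gives

$$\|\boldsymbol x^*-\hat{\boldsymbol x}\|_1\le\varepsilon+\sqrt{2\varepsilon\lambda}+2\lambda/3\le R,$$

except with probability $2e^{-\lambda}$.

The errors $e_j=\tilde x_j-x_j^*$ are independent and have mean zero. They satisfy $|e_j|\le1/\eta$ and $\mathbb E\,e_j^2\le\delta_j/\eta^2$. For a component $g$ of level $l\ge1$, let $a_j$ be the value $g_j(\tilde{\boldsymbol x})/(2Bn^{l-1})$ clipped to $[-1,1]$. It depends only on $e_{j+1},\dots,e_n$. The terms $a_je_j$, taken in decreasing order of $j$, are therefore martingale differences. Except with probability $2e^{-\lambda}$,

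$$\Big|\sum_ja_je_j\Big|\le\frac{\sqrt{2\varepsilon\lambda}+2\lambda/3}{\eta}\le\theta. \tag{6}$$

There are at most $dn^{d-1}$ such components, and $e^{-\lambda}\le n^{-d}$. So all these bounds hold together with probability $1-O(1/n)$.

*Step 3: Feasibility.* Assume these bounds and $\theta\le n/(2d)$. We show by induction on $l$ that $\boldsymbol x^*$ satisfies the constraints of level $l$. For $g$ of level $l$, apply (5) at level $l-1$ with $\boldsymbol x=\boldsymbol x^*$. This gives

$$|g_j(\tilde{\boldsymbol x})|\le Bn^{l-1}+2(l-1)Bn^{l-2}\theta\le2Bn^{l-1}.$$

Thus no clipping occurs, and (6) is exactly the constraint for $g$ at $\boldsymbol x^*$. □
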